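# Removing the convergence horizon in block-missing linear systems: A spanning-pattern approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When blocks of entries are missing from a linear system, debiased stochastic gradient descent (SGD) converges sublinearly or stalls at a convergence horizon. We determine when this loss can be avoided, assuming that the right side is observed and that missingness is independent of the values. Call a pattern of observed columns *spanning* if it supports an exact solution. Let $\rho$ be the probability that a pattern supports one of norm at most $B$. For normalized i.i.d. rows in $n$ unknowns with fourth-moment constant $\kappa$, we give a polynomial-time unbiased stochastic method that reaches residual $\varepsilon$, with probability $0.9$, from $O(\kappa n^2\rho^{-1}\log(2\kappa nB/\rho\varepsilon))$ rows. No row has to be complete, and no rank or incoherence condition is placed on the columns. For a fixed $m\times n$ matrix that is masked only once and has row leverage scores at most $c\rho/(n^3\log 2m)$, a second method reaches every accuracy in time polynomial in $m$, $n$ and $\log(B/\varepsilon)$. Conversely, for Gaussian rows no method can guarantee a residual below order $1/T$ from $T\le 1/(4\rho_0)$ rows, where $\rho_0$ is the probability of a spanning pattern. Some Gaussian systems require order $n^2/\rho$ rows.

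## I. Introduction

Large linear systems are often assembled from sensor readings, and sensors fail. With complete data, randomized iterative methods solve a consistent system at a linear rate, so each further digit of accuracy costs a fixed number of rows [1]. With missing data, the available corrections lose this property.

Ma and Needell [2] introduced mSGD, which removes the bias caused by entries missing at random. Huynh, Ma, and Strand [3] extended it to entries that vanish in tuples. Related corrections are studied in [4]–[6]. These methods give squared errors of order $1/T$ at best after $T$ rows, even without noise, and the constants deteriorate with the conditioning.

One can instead try to complete the matrix, which calls for low rank and usually incoherence [7]. Kelner et al. [8] dispense with incoherence when completing 99% of the rows and columns of a low-rank matrix. Pimentel-Alarcón, Boston, and Nowak [9] characterize the patterns that determine a generic low-rank matrix through polynomial equations. Closest in spirit to our work, Hazan, Livni, and Mansour [10] avoid completion when every pattern determines the whole row in a well-conditioned way. They obtain a kernel predictor rather than a solution, and their sample bound grows at least polynomially in $1/\varepsilon$.

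Sensor data are often redundant, so the readings that survive in a row may still determine its right side. The difficulty is that the formula for the right side changes with the pattern. There are exponentially many patterns, and each may occur only once. Meanwhile, complete rows may never occur, and the matrix may be impossible to complete.

In this paper, we show that spanning patterns can nevertheless be exploited efficiently, without knowing which patterns they are.

- Under a fourth-moment condition, about $\kappa n^2\log(1/\varepsilon)$ spanning rows suffice, even when an adversary chooses the patterns from past data (Theorem III.1).
- For arbitrary bounded rows, the same method has residual $\tilde O(n^2B^2/(\rho T))$, with no strong convexity assumption (Corollary III.1).
- For a deterministic matrix with small row leverage scores, one random mask suffices for every accuracy (Theorem III.2).
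- For Gaussian rows, spanning patterns are necessary for linear convergence, and the count $n^2/\rho$ is optimal up to a logarithm (Theorems IV.1 and IV.2).

## II. Background

We first fix notation and recall where the convergence horizon comes from.

### A. Stochastic Gradient Descent

Put $d=n+1$. Write an equation as $z=(a,y)\in\mathbb R^d$, and write $\bar x=(x,-1)$ for $x\in\mathbb R^n$. The least squares objective, which we call the residual, is
$$F(x)=\tfrac12\mathbb E(a^Tx-y)^2=\tfrac12\bar x^T\Sigma\bar x,\qquad \Sigma=\mathbb E[zz^T].$$
For a finite system, $z$ is a uniformly chosen row of $[A\ \ y]$, and $F(x)=\frac1{2m}\|Ax-y\|^2$. Throughout, the data are scaled so that $\|\Sigma\|\le1$.

SGD steps along $a(a^Tx-y)$. This vector vanishes at a solution of a consistent system, which permits linear convergence with a constant step size.

### B. SGD for Missing Data

In the $\ell$-tuple model of [3], each of the $n/\ell$ consecutive tuples in a row is kept independently with probability $p$. Let $\tilde a$ be the row with its lost tuples set to zero. Let $L$ be block diagonal with $\ell\times\ell$ blocks of ones. The $\ell$-tuple mSGD direction is
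$$h_\ell(x)=\frac1{p^2}\tilde a(\tilde a^Tx-py)-\frac{1-p}{p^2}(L\odot\tilde a\tilde a^T)x. \tag{1}$$
It satisfies $\mathbb E h_\ell(x)=\nabla F(x)$. If $F$ is $\mu$-strongly convex and each step has a fresh mask, projected steps of size $1/(\mu k)$ give squared error of order $\log k/(\mu^2k)$ [3]. However, $h_\ell$ generally does not vanish at a solution. Its remaining variance is the source of the horizon.

## III. Main method

A *pattern* is the set $S\subseteq\{1,\dots,d\}$ of observed coordinates of $z$. It is known to the algorithm and always contains $d$. We write $\tilde z$ for $z$ with zeros outside $S$, and $U_S$ for the principal submatrix of $U$ indexed by $S$. We say that $x$ is supported on $S$ if $\bar x$ vanishes outside $S$.

**Definition III.1 (spanning pattern).** A pattern $S$ is *spanning* if $F(x)=0$ for some $x$ supported on $S$. It is *$B$-spanning* if there is such an $x$ with $\|\bar x\|\le B$.

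For a finite system, spanning means that $y$ lies in the span of the observed columns. Every spanning pattern is $B$-spanning once $B$ is large enough. If $[A\ \ y]$ is a multiple of a matrix of $b$-bit integers, Cramer's rule allows $\log B=O(n(b+\log n))$.

Fix $\lambda\in(0,1]$ and define
$$C=\Sigma+\lambda I,\qquad R(S)=\min_{x\text{ supported on }S}\bar x^TC\bar x .$$
Since $\bar x^TC\bar x=2F(x)+\lambda\|\bar x\|^2$, a $B$-spanning pattern has $R(S)\le\lambda B^2$.

**Definition III.2 (moment constant).** A number $\kappa\ge1$ is a *moment constant* if, for all symmetric $H$,
$$\operatorname{Var}(z^THz)\le\kappa\operatorname{tr}(HCHC). \tag{2}$$

Two cases will be used.

1. For centered Gaussian rows with any covariance, the variance is $2\operatorname{tr}(H\Sigma H\Sigma)$, so $\kappa=2$ works.
2. If $zz^T\preceq\kappa C$ almost surely, then (2) holds. Indeed, $g=C^{-1/2}z$ has $\|g\|^2\le\kappa$ and $\mathbb Egg^T\preceq I$, so every symmetric $H$ satisfies
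$$\mathbb E(g^THg)^2\le\kappa\,\mathbb E\|Hg\|^2\le\kappa\|H\|_F^2. \tag{3}$$
In particular, $\kappa=1/\lambda$ works for every distribution with $\|z\|\le1$.

### A. Main Result

We begin with a stream of equations. At step $k$, a pattern $S_k$ is chosen in any way from the past and from outside randomness. A fresh copy $z_k$ of $z$ is then drawn independently of both, and $(S_k,\tilde z_k)$ is revealed. This includes the $\ell$-tuple model as well as outages that last for many rows.

Our method applies stochastic gradient steps to an estimate of $C$. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the trace inner product. We write $\operatorname{Tr}$ for the trace of an operator on $\mathbb S$.

**Algorithm 1 (reweighted mSGD).** The inputs are $\lambda,\kappa,T,N$. Start from $U_1=I$ and the identity operator $\Lambda_1$ on $\mathbb S$. For $k=1,\dots,T$:

1. Form $V_k$ from $(U_k)_{S_k}$ by raising every eigenvalue below $\lambda/2$ to $\lambda/2$. Let $K_k$ be $V_k^{-1}$ padded with zeros, and put $\mathcal J_k(H)=K_kHK_k$.
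2. Let $x_k$ minimize $\bar x_{S_k}^TV_k\bar x_{S_k}$ over $x$ supported on $S_k$. Call the minimum value the score $s_k$.
3. Set
$$w_k=\min\Big\{1,\frac1{8\kappa\operatorname{Tr}(\Lambda_k^{-1}\mathcal J_k)}\Big\},\qquad \Lambda_{k+1}=\Lambda_k+w_k\mathcal J_k,$$
$$U_{k+1}=U_k-w_k\Lambda_{k+1}^{-1}\mathcal J_k\big(U_k-\tilde z_k\tilde z_k^T-\lambda I\big). \tag{4}$$

Return $\hat x=x_k$, where $k$ is chosen uniformly among the $N$ steps with the smallest scores.

Each step costs one eigendecomposition of order at most $d$ and $O(n^6)$ arithmetic operations.

Given the past and $S_k$, the direction $\mathcal J_k(U_k-\tilde z_k\tilde z_k^T-\lambda I)$ is an unbiased gradient of $U\mapsto\frac12\|K_k^{1/2}(U-C)K_k^{1/2}\|_F^2$ at $U_k$. The weights $K_k$ magnify the directions in which the rows appear to have little variance. Exact solutions lie in such directions.

The update is a damped recursive form of Fisher scoring [11], [12], and its analysis uses the log-determinant potential of [13], [14]. The damping $w_k$ is what lets the analysis start far from $C$, when the weights may be badly wrong.

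**Theorem III.1.** *Assume (2), let $T\ge2N$, and put*
$$\beta=12\kappa d^2\log(1+4T/\lambda^2).$$
*Let $q$ be the $2N$-th smallest of $R(S_1),\dots,R(S_T)$. For every $\eta\in(0,1)$, with probability at least $1-\beta/(\eta^2N)$, Algorithm 1 returns $\hat x$ with*
$$2F(\hat x)\le\frac{1+\eta}{1-\eta}\,q .$$

The system need not be consistent. Suppose that at least $2N$ of the patterns support a least squares solution with $\|\bar x\|\le B$. Then the bound becomes
$$F(\hat x)\le\frac{1+\eta}{1-\eta}\Big(\min F+\frac{\lambda B^2}2\Big).$$
Up to the adjustable term $\lambda B^2$, missingness only multiplies the noise level. This is one quantitative form of the trade-off between noise and missing data raised in [3]. For consistent systems we obtain linear convergence.

**Corollary III.1.** *Suppose that the patterns are i.i.d. and are $B$-spanning with probability at least $\rho>0$. Let $\varepsilon\in(0,1]$, $\lambda=\varepsilon/B^2$ and $N=\lceil180\beta\rceil$, and assume (2). There is an absolute constant $c_1$ such that $F(\hat x)\le\varepsilon$ with probability at least $0.9$ whenever*
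$$T\ge c_1\frac{\kappa n^2}{\rho}\log\frac{2\kappa nB}{\rho\varepsilon}. \tag{5}$$
*One may take $\kappa=2$ for centered Gaussian rows, and $\kappa=B^2/\varepsilon$ for any distribution with $\|z\|\le1$.*

Both statements rest on a bound for the relative error on the current pattern,
$$\omega_k=\big\|V_k^{-1/2}(U_k-C)_{S_k}V_k^{-1/2}\big\|_F .$$

**Lemma III.1.** $\mathbb E\sum_{k=1}^T\min\{1,\omega_k^2\}\le\beta$.

*Proof.* Put
$$\Delta_k=U_k-C,\quad \Xi_k=z_kz_k^T-\Sigma,\quad \Psi_k=\langle\Delta_k,\Lambda_k\Delta_k\rangle,\quad b_k=w_k\operatorname{Tr}(\Lambda_k^{-1}\mathcal J_k).$$
Then $\omega_k^2=\langle\Delta_k,\mathcal J_k\Delta_k\rangle$. Also $b_k\le1/(8\kappa)$, with equality whenever $w_k<1$. Since $K_k\tilde z_k=K_kz_k$, equation (4) gives
$$\Lambda_{k+1}\Delta_{k+1}=\Lambda_k\Delta_k+w_k\mathcal J_k\Xi_k .$$

Let $\mathbb E_k$ denote expectation given the past and $S_k$, and let $\Gamma$ be the covariance operator of $\Xi_k$. Using $\mathbb E_k\Xi_k=0$ and $\Lambda_{k+1}\succeq\Lambda_k$, we get
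$$\mathbb E_k\Psi_{k+1}\le\langle\Lambda_k\Delta_k,\Lambda_{k+1}^{-1}\Lambda_k\Delta_k\rangle+w_k^2\operatorname{Tr}(\Lambda_k^{-1}\mathcal J_k\Gamma\mathcal J_k). \tag{6}$$

We bound the two terms in turn. The positive semidefinite operator $\mathcal G_k=w_k\Lambda_k^{-1/2}\mathcal J_k\Lambda_k^{-1/2}$ has trace $b_k\le1/8$. Hence $(\mathrm{Id}+\mathcal G_k)^{-1}\preceq\mathrm{Id}-\frac89\mathcal G_k$. The first term of (6) is therefore at most $\Psi_k-\frac89w_k\omega_k^2$.

For the second term, observe that
$$C_{S_k}\preceq(U_k)_{S_k}+\omega_kV_k\preceq(1+\omega_k)V_k .$$
Thus $\|K_k^{1/2}CK_k^{1/2}\|\le1+\omega_k$. Applying (2) to $K_kHK_k$ gives
$$\langle H,\mathcal J_k\Gamma\mathcal J_kH\rangle\le\kappa(1+\omega_k)^2\|K_k^{1/2}HK_k^{1/2}\|_F^2=\kappa(1+\omega_k)^2\langle H,\mathcal J_kH\rangle .$$
So the second term is at most
$$\kappa(1+\omega_k)^2w_kb_k\le2\kappa b_k+\tfrac14w_k\omega_k^2 .$$
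The extra variance caused by wrong weights is thus absorbed by the progress in the first term:
$$\mathbb E_k\Psi_{k+1}+\tfrac12w_k\omega_k^2\le\Psi_k+2\kappa b_k .$$

We now sum over $k$. We have $\Psi_1=\|I-C\|_F^2\le d$, and $\min\{1,\omega_k^2\}\le w_k\omega_k^2+8\kappa b_k$. Therefore
$$\mathbb E\sum_k\min\{1,\omega_k^2\}\le2d+12\kappa\,\mathbb E\sum_kb_k .$$

Finally, $\log\det\Lambda_{k+1}-\log\det\Lambda_k=\log\det(\mathrm{Id}+\mathcal G_k)\ge\frac89b_k$. Since $\|K_k\|\le2/\lambda$, we also have $\Lambda_{T+1}\preceq(1+4T/\lambda^2)\mathrm{Id}$. Hence
$$\sum_kb_k\le\frac98\cdot\frac{d(d+1)}2\log(1+4T/\lambda^2).$$
The lemma follows from $d(d+1)/2\le3d^2/4$ and $2d\le d^2$. ∎

*Proof of Theorem III.1.* Call step $k$ good if $\omega_k\le\eta$.

No eigenvalue is raised at a good step. Otherwise, a unit eigenvector $v$ with eigenvalue below $\lambda/2$ would satisfy $v^T(C-U_k)_{S_k}v>\lambda/2=v^TV_kv$, which forces $\omega_k>1$. A good step therefore has $(1-\eta)V_k\preceq C_{S_k}\preceq(1+\eta)V_k$, and so
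$$s_k\le\frac{R(S_k)}{1-\eta},\qquad 2F(x_k)\le(1+\eta)s_k. \tag{7}$$

Let $N_{\rm bad}$ be the number of steps that are not good. Lemma III.1 gives $\mathbb EN_{\rm bad}\le\beta/\eta^2$.

If $N_{\rm bad}\le N$, then at least $N$ good steps have $R(S_k)\le q$. The $N$ smallest scores are then at most $q/(1-\eta)$, and by (7) the conclusion holds whenever the returned step is good. In every case, the failure probability given the run is at most $N_{\rm bad}/N$. Taking expectations finishes the proof. ∎

*Proof of Corollary III.1.* For $c_1$ large enough, (5) implies $\rho T\ge4N$. By the Chernoff bound, at least $2N$ patterns are $B$-spanning, except with probability $e^{-\rho T/8}\le1/20$. On that event $q\le\varepsilon$. Theorem III.1 with $\eta=1/3$ gives $F(\hat x)\le q$, except with probability $1/20$. ∎

### B. A Single Mask

In a stored data set, each row is masked once and no fresh rows are available. We now show that a fixed amount of data can support every accuracy.

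Let $z_1,\dots,z_m$ be the rows of a deterministic nonzero matrix $[A\ \ y]$. Its largest row leverage score is
$$\tau=\max_i z_i^T(m\Sigma)^\dagger z_i .$$
Thus $m\tau\ge1$ and $z_iz_i^T\preceq m\tau\Sigma$. The patterns $S_1,\dots,S_m$ are drawn independently from an arbitrary, unknown law $\nu$.

**Algorithm 2.** The inputs are $\lambda,\gamma\in(0,1]$. Start from $U=I$. With $K_i$ equal to $(U_{S_i})^{-1}$ padded with zeros, compute
$$U^+=U-\frac1m\sum_{i=1}^mUK_i(U-\tilde z_i\tilde z_i^T-\lambda I)K_iU+\gamma(I+U^{-1})^{-1}. \tag{8}$$
If $(1-\frac\gamma2)U\preceq U^+\preceq(1+\frac\gamma2)U$, return the minimizer $\hat x$ of $\bar x^TU\bar x$ over $\mathbb R^n$. Otherwise replace $U$ by $U^+$ and repeat.

Since $K_iUK_i=K_i$ and $K_i\preceq U^{-1}$, all iterates are positive definite. One pass costs $O(mn^3)$ arithmetic operations.

With $\lambda=\gamma=0$, equation (8) is the Gaussian EM update [15]. A related likelihood has been used for rank minimization [16]. We assume no statistical model for the rows, and we use the last term of (8) to offset the reuse of the data.

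**Theorem III.2.** *There is an absolute constant $c_2>0$ with the following property. Let $\rho\in(0,1]$, $\delta\in(0,1)$ and $\gamma=\rho/(50d)$, and suppose that*
$$\tau\le\frac{c_2\,\rho}{n^3\log(2m/\delta)}. \tag{9}$$
*Algorithm 2 stops within $O(n^3\rho^{-2}\log(e/\lambda))$ passes. With probability at least $1-\delta$ over the mask, simultaneously for all $\lambda\in(0,1]$,*
$$F(\hat x)\le15\,d\,q\quad\text{for every $q$ with }\ \nu\{S:R(S)\le q\}\ge\rho .$$
*In particular, if patterns are $B$-spanning with probability at least $\rho$, then $F(\hat x)\le15dB^2\lambda$ for all $\lambda\in(0,1]$.*

Condition (9) involves neither the accuracy nor the singular values of $A$. Because the iterates depend on the mask, we need an estimate that holds for all $U$ at once. We use the following count of sign patterns.

**Theorem III.3 (Warren [17], in the form given in [18]).** *If $s\ge v$, then $s$ real polynomials of degree at most $k\ge1$ in $v$ variables realize at most $(8eks/v)^v$ sign vectors in $\{-,0,+\}^s$.*

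The next lemma is a standard symmetrization estimate (compare [19]). We prove it because our variables are not identically distributed.

**Lemma III.2.** *Let $\xi_1,\dots,\xi_m$ be independent and take finitely many values. Let $\mathcal F$ be a class of $[-1,1]$-valued functions, each satisfying*
$$\sum_i\mathbb Ef(\xi_i)^2\le\mu_f:=\sum_i\mathbb Ef(\xi_i).$$
*Suppose that the functions $\lfloor mf\rfloor$ have at most $\mathcal N$ restrictions to any $2m$ points. For $u\ge32$, with probability at least $1-4\mathcal Ne^{-u/6272}$, every $f\in\mathcal F$ satisfies $\sum_if(\xi_i)\ge\mu_f/2-u$.*

*Proof.* Suppose that some $f$ violates the conclusion, and draw an independent copy $(\xi_i')$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$\sum_if(\xi_i')\ge\tfrac34\mu_f-\tfrac u2\qquad\text{and}\qquad\sum_if(\xi_i')^2\le4\mu_f .$$
Put $W=\mu_f+u$ and $Q=\sum_if(\xi_i)^2$.

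- If $Q\le8W$, set $b_i=f(\xi_i')-f(\xi_i)$. Then $\sum b_i\ge W/4$ and $\|b\|^2\le24W$.
- If $Q>8W$, set $b_i=f(\xi_i)^2-f(\xi_i')^2$. Then $\sum b_i\ge Q/2$ and $\|b\|^2\le3Q/2$.

In either case $\sum b_i\ge\max\{u/4,\|b\|^2/96\}$.

Replace $f$ by $\lfloor mf\rfloor/m$ in the definition of $b$. This changes each entry by at most $4/m$. The resulting vector $\hat b$ has $\sum\hat b_i\ge\sum b_i-4$ and $\|\hat b\|^2\le2\|b\|^2+32$. Since $\sum b_i\ge8$,
$$\sum_i\hat b_i\ge\max\{u/8,\|\hat b\|^2/392\}. \tag{10}$$

Now exchange each $\xi_i$ with $\xi_i'$ independently with probability $1/2$. This preserves the joint law and multiplies the entries of $\hat b$ by independent signs. Given the $2m$ points, there are at most $2\mathcal N$ vectors $\hat b$. By Hoeffding's inequality, each satisfies (10) after the exchange with probability at most $e^{-u/6272}$. A union bound, together with the factor $2$ from the first step, proves the lemma. ∎

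Put $Z_i=z_iz_i^T+\lambda I$, so that the $Z_i$ average to $C$. For $U\succ0$, define
$$t=\operatorname{tr}(U^{-1}C),\qquad\chi_S=\sum_j\frac{(\mu_j-1)^2}{\mu_j+1},$$
where the $\mu_j$ are the eigenvalues of $(U_S)^{-1}C_S$.

**Lemma III.3.** *Under the hypotheses of Theorem III.2, with probability at least $1-\delta$, all $U\succ0$ and $\lambda\in(0,1]$ satisfy*
$$\frac1m\sum_i\langle K_i(U-Z_i)K_i,\,U-C\rangle\ge\frac12\mathbb E_{S\sim\nu}\chi_S-\frac\gamma4(d+t). \tag{11}$$

*Proof.* For a pattern $S$, let $K$ be $(U_S)^{-1}$ padded with zeros. Put $M=C^{1/2}KC^{1/2}$ and $Y_i=C^{-1/2}Z_iC^{-1/2}$. The nonzero eigenvalues of $M$ are the $\mu_j$. Their sum is at most $t$, because $K\preceq U^{-1}$. Expanding gives
$$\langle K(U-Z_i)K,U-C\rangle=|S|-\operatorname{tr}M+\operatorname{tr}[(M^2-M)Y_i].$$

Let $\varphi(\mu)=2\mu(\mu-1)/(\mu+1)$. For $\mu\ge0$,
$$\mu^2-\mu-\varphi(\mu)=\frac{\mu(\mu-1)^2}{\mu+1}\ge0 .$$
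The inner product above is therefore at least
$$X(i,S):=|S|-\operatorname{tr}M+\operatorname{tr}[\varphi(M)Y_i].$$

*Moments.* The $Y_i$ average to $I$, so the average of $X(i,S)$ over $i$ is $\sum_j(1-\mu_j+\varphi(\mu_j))=\chi_S$. With $g_i=C^{-1/2}z_i$, the difference $X(i,S)-\chi_S$ is $g_i^T\varphi(M)g_i$ minus its average. Since $|\varphi(\mu)|\le2|\mu-1|$, we have
$$\chi_S\le d+t,\qquad\|\varphi(M)\|\le2(d+t),\qquad\|\varphi(M)\|_F^2\le4(d+t)\chi_S .$$
Using $\|g_i\|^2\le m\tau$ and (3), we obtain
$$|X(i,S)|\le5m\tau(d+t),\qquad\frac1m\sum_iX(i,S)^2\le5m\tau(d+t)\chi_S .$$
Thus the functions $f=X/(5m\tau(d+t))$, indexed by $(U,\lambda)$, meet the boundedness and moment hypotheses of Lemma III.2 for $\xi_i=(i,S_i)$.

*Counting.* From $\varphi(\mu)=2\mu-4\mu/(1+\mu)$ we get
$$X(i,S)=|S|-\operatorname{tr}[(U_S)^{-1}C_S]+2\operatorname{tr}[(U_S)^{-1}(Z_i)_S]-4\operatorname{tr}[(U_S+C_S)^{-1}(Z_i)_S].$$
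Hence $f(i,S)$ is a ratio of polynomials of degree $O(d)$, with positive denominator, in the at most $d^2$ variables $(U,\lambda)$. The values of $\lfloor mf\rfloor$ on $2m$ points are determined by the signs of $2m(2m+1)$ such polynomials. For small $c_2$, condition (9) gives $m\ge1/\tau\ge d^2$. Theorem III.3 then yields $\log\mathcal N=O(d^2\log m)$.

Apply Lemma III.2 with $u=6272\log(4\mathcal N/\delta)=O(n^2\log(2m/\delta))$. The left side of (11) is at least $\frac12\mathbb E\chi_S-5\tau u(d+t)$. For small $c_2$, condition (9) gives $5\tau u\le\gamma/4$. ∎

*Proof of Theorem III.2.* Define
$$\Phi(U)=\frac1m\sum_i\big[\log\det U_{S_i}+\operatorname{tr}(K_iZ_i)\big]+\gamma\log\det(I+U^{-1}).$$
Its gradient is
$$\nabla\Phi(U)=\frac1m\sum_iK_i(U-Z_i)K_i+\gamma\big[(I+U)^{-1}-U^{-1}\big], \tag{12}$$
so (8) reads $U^+=U-U\nabla\Phi(U)U$.

*Termination.* Put $\Theta=U^{-1}$ and $\psi(\Theta)=\Phi(U)+\log\det\Theta$. We have $\det U_S=\det\Theta_{S^c}/\det\Theta$. Also, $v^T(U_S)^{-1}v$ is the minimum of $w^T\Theta w$ over all $w$ with $w_S=v$. These two facts show that $\psi$ is concave. Its gradient at $\Theta$ is $U^+$, so concavity gives
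$$\Phi(U^+)-\Phi(U)\le-\sum_j(\theta_j-1-\log\theta_j),$$
where the $\theta_j$ are the eigenvalues of $U^{-1}U^+$.

If the algorithm does not stop, some $|\theta_j-1|$ exceeds $\gamma/2$, and $\Phi$ falls by at least $\gamma^2/12$. At the start, $\Phi(I)\le3d$. Moreover $\Phi\ge d\log\lambda$ everywhere, since $Z_i\succeq\lambda I$ and $\log s+\lambda/s\ge\log\lambda$ for $s>0$. The number of passes is thus at most $1+12\gamma^{-2}d(3+\log(1/\lambda))$.

*Accuracy.* At the last pass, $\|U^{1/2}\nabla\Phi(U)U^{1/2}\|\le\gamma/2$. Hence
$$\langle\nabla\Phi(U),U-C\rangle\le\tfrac\gamma2(d+t).$$
The last term of (12) contributes at least $\gamma(t-d-\operatorname{tr}C)\ge\gamma(t-3d)$ to this inner product. Combining this with (11) gives
$$\tfrac12\mathbb E\chi_S+\tfrac\gamma4t\le\tfrac{15}4\gamma d .$$
In particular $t\le15d$, and so $C\preceq15dU$.

If $U_S\not\preceq2C_S$, then some $\mu_j<1/2$ and $\chi_S>1/6$. By Markov's inequality, such patterns have probability at most $45\gamma d<\rho$. Some pattern therefore has both $U_S\preceq2C_S$ and $R(S)\le q$. It follows that
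$$2F(\hat x)\le15d\min_x\bar x^TU\bar x\le30\,d\,q .\qquad∎$$

### C. Relation to mSGD

The correction in (1) is a special case of the operation in (4). Freeze the weights at $V_k=I$, so that $K_k$ is the diagonal mask. In the $\ell$-tuple model,
$$\mathbb E\mathcal J_k(H)=\Pi\odot H,$$
where $\Pi_{jj'}$ is the probability that coordinates $j$ and $j'$ are both observed. It equals $p$ within a tuple and between a tuple and $y$. It equals $p^2$ between different tuples. Dividing entrywise by $\Pi$ shows that $h_\ell(x)$ consists of the first $n$ coordinates of
$$\big[(\mathbb E\mathcal J_k)^{-1}\mathcal J_k(z_kz_k^T)\big]\bar x .$$

Thus $\ell$-tuple mSGD inverts the average masking operator in the Euclidean metric. Algorithm 1 inverts the accumulated masking operator in the metric of its current estimate.

## IV. Lower bounds

The results of this section apply to all estimators, including randomized ones with unlimited computation. The first shows that, for every consistent Gaussian system and every pattern law, linear convergence must wait for spanning patterns.

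**Theorem IV.1.** *Let $a$ be centered Gaussian, and let $y=a^Tx_\star$ have variance $\sigma^2>0$. Let the patterns be i.i.d. and spanning with probability $\rho_0\ge0$. Let $v>0$ be the least value of $2F(x)$ over vectors supported on a non-spanning pattern. If $\rho_0T\le1/4$, there is $\theta\in[1/2,1)$ such that every estimator using $T$ rows satisfies*
$$\mathbb P\Big(F(\hat x)\ge\frac v{96T}\Big)\ge\frac14$$
*on at least one of the systems $(a,y)$ and $(a,\theta y)$. The two systems have the same spanning patterns.*

*Proof.* The pattern $\{d\}$ is not spanning, so $v\le\sigma^2$. Put $\theta=1-s$, where $s=\sqrt{v/(12T\sigma^2)}\le1/2$.

Fix a non-spanning pattern $S$. Given the observed entries of $a$, the right side has law $N(\mu,v_S)$ in the first system and $N(\theta\mu,\theta^2v_S)$ in the second. Here $v_S\ge v$ and $\mathbb E\mu^2=\sigma^2-v_S$. The Kullback–Leibler divergence of the second observed law from the first is
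$$\frac12\Big[\theta^2-1-\log\theta^2+s^2\frac{\sigma^2-v_S}{v_S}\Big]\le\frac{3s^2\sigma^2}{2v}=\frac1{8T},$$
where we used $\theta^2-1-\log\theta^2\le3s^2$.

Given any $T$ non-spanning patterns, Pinsker's inequality bounds the total variation distance between the two experiments by $1/4$. A spanning pattern occurs with probability at most $1/4$, so the overall distance is at most $1/2$.

The two right sides are at $L^2$ distance $s\sigma$. No $x$ can therefore have $F(x)<s^2\sigma^2/8=v/(96T)$ in both systems. The two failure probabilities consequently sum to at least $1/2$. ∎

Next we show that the factor $n^2/\rho$ in (5) is necessary. The example has independent tuples with unequal lengths and probabilities.

**Theorem IV.2.** *Let $n$ be a sufficiently large even integer, and let $\rho\in(0,1/2]$. There are a pattern law and a family of consistent centered Gaussian systems, with $\|\Sigma\|\le1$ and patterns that are $3$-spanning with probability $\rho$, for which the following holds. Every estimator using $T\le n^2/(64\rho)$ rows has $F(\hat x)\ge1/(18n^2)$ with probability at least $1/2$ on some system in the family.*

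*Proof.* Put $r=n/2$. Let $u\sim N(0,I_r)$ and $y\sim N(0,1)$ be independent. For vectors $g_1,\dots,g_r$ of norm at most $2$, set
$$a=(u,\ y+g_1^Tu,\ \dots,\ y+g_r^Tu).$$
Dividing every equation by $\sqrt{7r}$ gives $\operatorname{tr}\Sigma\le1$.

The tuple $u$ is always observed. Each remaining entry is observed independently with probability $p$, where $1-(1-p)^r=\rho$. This gives $p\le2\rho/r$. A pattern is spanning exactly when it contains one of these remaining entries, and it is then $3$-spanning.

Draw the $g_j$ independently from $N(0,I_r/r)$. With probability $1-o(1)$, all have norm at most $2$. Since $Tp\le r/8$, each of the last $r$ columns is observed at most $r/2$ times, except with probability $r(e/4)^{r/2}$.

An observation of column $r+j$ reveals one linear measurement of $g_j$. On the event just described, the $g_j$ are therefore independent Gaussians given the data. Their covariances are $P_j/r$, where each $P_j$ is a projection of rank at least $r/2$.

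Write $\hat x=(b,\alpha)$ with $b,\alpha\in\mathbb R^r$. Put $s=\sum_j\alpha_j$ and $W=b+\sum_j\alpha_jg_j$. Then
$$14rF(\hat x)=(1-s)^2+\|W\|^2 .$$
Given the data and $\hat x$, the vector $W$ is Gaussian. Its covariance $\Omega$ satisfies $\operatorname{tr}\Omega\ge\|\alpha\|^2/2$ and $\|\Omega\|\le\|\alpha\|^2/r$.

For a Gaussian vector, $\operatorname{Var}\|W\|^2\le4\|\Omega\|\,\mathbb E\|W\|^2$. By Chebyshev's inequality, with probability at least $1-32/r$,
$$\|W\|^2\ge\|\alpha\|^2/4\ge s^2/(4r).$$
Since $(1-s)^2+s^2/(4r)\ge1/(4r+1)$, we have $F(\hat x)\ge1/(18n^2)$ with probability $1-o(1)$. Averaging over the $g_j$ yields the required member of the family. ∎

On this family, Corollary III.1 reaches residual $1/(20n^2)$ from $O(n^2\rho^{-1}\log(n/\rho))$ rows. The two bounds agree up to the logarithm.

Some condition on the rows is also unavoidable. Take $n=1$, and observe $a$ with probability $\rho$. Let every nonzero equation equal $(\zeta,1)/\sqrt2$, where $\zeta$ is an unknown sign. The sign stays hidden until $a$ is observed in a nonzero row.

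- Suppose that $\rho T\ge1$ and that rows are nonzero with probability $1/(2\rho T)$. For one of the two signs, every estimator has $F(\hat x)\ge1/(8\rho T)$ with probability at least $1/4$. For bounded rows, Corollary III.1 is thus optimal in $\rho$ and $T$ up to a logarithm.
- Suppose that a fixed matrix has $1/\tau$ nonzero rows and that $\tau\ge2\rho$. The sign is hidden with probability at least $1/2$. Condition (9) is thus necessary in the worst case, up to the factor $n^3\log(2m/\delta)$ and a constant.

## V. Application – *Continuous Glucose Monitoring*

In the glucose monitoring system of [3], a row is a window of $J=n/\ell$ readings of $\ell$ features, and a rejected reading removes one tuple. We describe what our results give for an idealized version of this system. We report no experiments.

Suppose that the system is consistent and that readings are rejected independently of their values. Suppose also that, within a window, each feature is a linear combination of $r$ real exponentials in time. The rates are distinct, unknown and shared by all windows, while the coefficients vary from row to row.

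A nonzero combination of $r$ such exponentials has at most $r-1$ real zeros. Any $r$ readings therefore determine the window linearly, and every pattern with at least $r$ readings is spanning. By Chebyshev's inequality, the spanning probability is at least $3/4$ whenever $r\le pJ-\sqrt J$.

Deletion is of little use here. Complete rows have probability $p^J$, and any fixed set of $r$ readings survives with probability $p^r$. Both are exponentially small when $r$ is proportional to $J$ and $p<1$ is fixed. The objective is not strongly convex either, so the guarantee of [3] does not apply.

By contrast, let $B$ be large enough that every spanning pattern is $B$-spanning. For centered Gaussian coefficients, Algorithm 1 reaches residual $\varepsilon$ from $O(n^2\log(2nB/\varepsilon))$ rows. For deterministic coefficients satisfying (9), Algorithm 2 reaches every accuracy from one masked copy of the matrix. Neither algorithm uses $r$, the rates or the exponential form.

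Redundancy among the columns is not the only source of spanning patterns. If some solution involves only $s$ tuples, the spanning probability is at least $p^s$, whatever the rank of $A$. On the other hand, if $A$ has full column rank and the solution involves every tuple, only complete rows span. For Gaussian rows, Theorem IV.1 then rules out linear convergence before order $p^{-J}$ rows.

## VI. Conclusions

We have shown that the probability of a spanning pattern governs linear convergence for consistent Gaussian systems with value-independent missingness. An unbiased, reweighted relative of $\ell$-tuple mSGD converges linearly under only a fourth-moment condition, and its row count is optimal for Gaussian systems up to a logarithm. A batch method reaches every accuracy from a single mask when the row leverage scores are small.

Three questions remain. Our steps are far more expensive than those of mSGD, and a cheaper method with the same rate would be valuable. The power $n^3$ in (9) may not be optimal. Finally, without a moment or leverage condition, we do not know whether a polynomial-time method can satisfy all but a small fraction of the equations exactly.
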